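\documentclass[12pt,reqno]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\mn}[1]{\left|\!\left|\!\left| #1 \right|\!\right|\!\right|_\infty}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\artanh}{artanh}
\allowdisplaybreaks

\title[A Sharp Width Threshold for Tensor Recovery]{A Sharp Width Threshold for Tensor Recovery by Node-wise Logistic Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The $k$-tensor Ising model describes binary variables that interact in groups of size $k$. Liu, Mukherjee and Biswas showed that $\ell_1$-regularized node-wise logistic regression, with no thresholding step, recovers its signed neighborhoods under dependency and incoherence conditions. For $k=2$, the method is consistent whenever the width, which is the largest total absolute coupling at a node, lies below an absolute constant. We show that no such constant exists for any $k\ge3$, and we find what replaces it. For fixed $k$ and maximum degree $d\to\infty$, the width up to which the method is consistent for every tensor is $(1+o(1))(2/d)^{1/3}$ if $k\ge4$ is even, and $(1+o(1))(2/d)^{1/4}$ if $k\ge3$ is odd. If $k$ varies with $d$, we determine this threshold within a constant factor in all cases, and asymptotically exactly in three regimes. Above the threshold, we construct weighted ferromagnets on $p$ nodes for which the probability of recovering all signed neighborhoods is exponentially small in $p$, for every sample size and every choice of the penalties. Below it, the method needs no further assumptions, and succeeds with the optimal $O(\theta_{\min}^{-2}\log\binom pk)$ samples, where $\theta_{\min}$ is the smallest absolute value of a nonzero coupling.
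\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

The Ising model is a basic model for dependent binary data, and structure learning is the problem of finding its interaction graph from independent samples. A standard method, due to Ravikumar, Wainwright and Lafferty \cite{rwl}, runs an $\ell_1$-regularized logistic regression at each node and reads the neighborhood off the nonzero coefficients. Its guarantee assumes an incoherence condition on the Fisher matrix, as do the corresponding results for the Lasso \cite{zhaoyu,wsharp} and for general $M$-estimators \cite{lsrc}. Information-theoretic limits for the problem were obtained in \cite{santhanam}.

Incoherence is a condition on correlations, so it is natural to ask which couplings guarantee it. The work closest to ours is that of Bento and Montanari \cite{bento}. For pairwise ferromagnets with a common coupling $\theta$ and maximum degree $d$, they showed that the method succeeds if $\theta d$ is below a constant, and can fail if $\theta d$ is above a larger one. Thus, in pairwise models, high temperature is enough, and the temperature required does not depend on the degree once it is measured by the total coupling at a node.

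Many networks have interactions among more than two variables. Liu, Mukherjee and Biswas \cite{lmb} extended the method of \cite{rwl} to $k$-tensor Ising models, allowing both $k$ and $d$ to grow. Under dependency and incoherence conditions and a lower bound on the couplings, they proved recovery from order $(k!)^8d^3\log\binom{p-1}{k-1}$ samples. They did not determine which tensors satisfy these conditions. Other procedures learn higher-order models without incoherence, by greedy selection or by estimating the coefficients and then thresholding them \cite{hkm,klivans,vml,liumukh}. Those results do not say when the support of the regularized solution is itself correct.

In this paper, we determine how far the guarantee of \cite{lmb} can be extended on the basis of high temperature alone. For every $k\ge3$, the method can fail at arbitrarily high temperature. The interaction strength that it tolerates in the worst case decays as a power of $d$, and the power depends on the parity of $k$. We find both the power and the leading constant. To our knowledge, neither this failure nor a sharp sufficient condition on the couplings was known for tensor models.

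\subsection{The Tensor Recovery Problem}
Let $2\le k\le p-1$, and let $\bm J\neq\bm 0$ be a symmetric $k$-tensor on $[p]$ which vanishes whenever two indices coincide. For a $k$-set $e$, put $\theta_e:=k!J_e$, and for $C\subseteq[p]$, put $x_C:=\prod_{v\in C}x_v$. The model of \cite{lmb} is
\begin{equation}\label{eq:model}
\p(\bm x)=\frac{e^{H(\bm x)}}{Z(H)},\qquad H(\bm x):=\sum_{e\in E}\theta_ex_e\qquad(\bm x\in\{-1,1\}^p),
\end{equation}
where $E:=\{e:\theta_e\ne0\}$ is the set of hyperedges. It is \emph{ferromagnetic} if all $\theta_e\ge0$. The degree of a node is the number of hyperedges containing it. We write $\theta_{\min}$ and $\theta_{\max}$ for the smallest and largest values of $|\theta_e|$ on $E$, and $N:=\binom pk$.

Fix a node $r$. Let $T_r$ be the collection of $(k-1)$-subsets of $[p]\setminus\{r\}$, let $\bm\theta_r:=(\theta_{A\cup\{r\}})_{A\in T_r}$, and let $S\subseteq T_r$ be the support of $\bm\theta_r$. Given i.i.d.\ samples $\bm x^{(1)},\dots,\bm x^{(n)}$, the method solves
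\begin{equation}\label{eq:lasso}
\min_{\bm\vartheta\in\mathbb R^{T_r}}\ \ell(\bm\vartheta)+\lambda\|\bm\vartheta\|_1,\qquad
\ell(\bm\vartheta):=\frac1n\sum_{i=1}^n\log\Big(1+e^{-2x_r^{(i)}\sum_{A}\vartheta_Ax_A^{(i)}}\Big).
\end{equation}
This is the program of \cite{lmb}, whose penalty parameter equals $k!\lambda$.

As in \cite{rwl}, success means that every signed neighborhood is recovered. We denote by $\mathcal R_n$ the event that, for every node $r$, there exist $\lambda\ge0$ and a solution $\widehat{\bm\vartheta}$ of \eqref{eq:lasso} with $\sgn(\widehat{\bm\vartheta})=\sgn(\bm\theta_r)$. An upper bound on $\p(\mathcal R_n)$ therefore covers penalties that depend on the node, on the data, and even on the true tensor.

\subsection{Assumptions}
Our assumptions are upper bounds on the maximum degree and on the \emph{width}
\[
\max_{v\in[p]}\ \sum_{e\ni v}|\theta_e|.
\]
A model of width $w$ has Dobrushin coefficient at most $(k-1)w$, so small width is a high-temperature condition.

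The conditions of \cite{lmb} concern the Fisher matrix at $r$. After division by $(k!)^2$, it is the matrix $\bm Q$ with entries
\[
Q_{AB}:=\E\big[\sech^2(h)\,x_Ax_B\big]\quad(A,B\in T_r),\qquad h:=\sum_{B\in S}\theta_{B\cup\{r\}}x_B.
\]
Writing $\mn{\cdot}$ for the maximum absolute row sum, we will establish, for suitable $\alpha>0$, that
\begin{equation}\label{eq:cond}
\mn{\bm Q_{SS}-\bm I}\le1-\alpha\quad\text{and}\quad\mn{\bm Q_{S^cS}\bm Q_{SS}^{-1}}\le1-\alpha\quad\text{at every node.}
\end{equation}
The second inequality is the incoherence condition of \cite{lmb}. The first gives $\Lambda_{\min}(\bm Q_{SS})\ge\alpha$, which is one half of their dependency condition. The other half is not needed here; see Remark \ref{rem:dmax}.

\subsection{Organization}
Section \ref{sec:results} states the results and outlines their proofs. Section \ref{sec:examples} constructs the tensors on which the method fails. Section \ref{sec:proofs} proves the main results, and Section \ref{sec:disc} discusses what remains open. The technical lemmas are proved in the appendix.

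\section{Theoretical Results}\label{sec:results}

For $k\ge3$, define
\[
\nu:=\begin{cases}3&\text{if $k$ is even},\\4&\text{if $k$ is odd},\end{cases}
\qquad
w_*:=\min\left\{\Big(\frac2d\Big)^{1/\nu},\ \frac1{\sqrt{\min\{k,d/2\}}}\right\}.
\]
We let $d\to\infty$, with $k=k(d)\ge3$ an arbitrary sequence. Note that $w_*\to0$. The leading constants in our results are exact in the following three regimes, in which $w_*$ eventually takes the value shown.
\[
\begin{array}{lll}
\text{(I)}&k=o(d^{2/\nu}),&w_*=(2/d)^{1/\nu};\\[2pt]
\text{(II)}&d^{2/\nu}=o(k)\text{ and }k=o(d),\qquad&w_*=k^{-1/2};\\[2pt]
\text{(III)}&k\ge d,&w_*=(2/d)^{1/2}.
\end{array}
\]
Regime (I) includes every fixed $k\ge3$. We begin with the negative result.

\begin{theorem}\label{thm:fail}
Fix $\gamma>\sqrt2$, or fix $\gamma>1$ and assume one of {\rm(I)--(III)}. For all sufficiently large $d$, there exist $p_0$ and $q<1$, depending on $(k,d,\gamma)$, with the following property. For every $p\ge p_0$, there is a ferromagnetic $k$-tensor on $p$ nodes, of maximum degree at most $d$ and width at most $\gamma w_*$, such that
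\[
\sup_{n\ge1}\ \p(\mathcal R_n)\le q^{\lfloor p/p_0\rfloor}.
\]
\end{theorem}

The matching positive result allows any number of nodes and couplings of any sign.

\begin{theorem}\label{thm:succ}
Fix $0<\gamma<1/2$ and put $\alpha:=1-2\gamma$. Alternatively, assume one of {\rm(I)--(III)}, fix $0<\gamma<1$ and put $\alpha:=1-\gamma$. For all sufficiently large $d$, every $k$-tensor of maximum degree at most $d$ and width at most $\gamma w_*$ has the following properties.

\smallskip
\noindent(a) Condition \eqref{eq:cond} holds.

\smallskip
\noindent(b) If $0<\lambda\le\alpha^3\theta_{\min}/128$, then with probability at least $1-4N^3e^{-n\alpha^2\lambda^2/512}$, the program \eqref{eq:lasso} has a unique solution at every node $r$, and this solution has the same signs as $\bm\theta_r$.

\smallskip
\noindent In particular, the choice $\lambda=(50/\alpha)\sqrt{n^{-1}\log N}$ succeeds with probability at least $1-4/N$ as soon as $n\ge L\theta_{\min}^{-2}\log N$, where $L$ depends only on $\alpha$.
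\end{theorem}

Define the \emph{critical width} $w_c(k,d)$ as the infimum of the widths of those $k$-tensors of maximum degree at most $d$, on any number of nodes, for which $\p(\mathcal R_n)$ does not tend to $1$ as $n\to\infty$. The two theorems immediately give the following.

\begin{corollary}\label{cor:crit}
As $d\to\infty$, uniformly in $k\ge3$,
\[
\big(\tfrac12-o(1)\big)w_*\le w_c(k,d)\le\big(\sqrt2+o(1)\big)w_*.
\]
In each of the regimes {\rm(I)--(III)}, $w_c(k,d)=(1+o(1))w_*$. In particular, for fixed $k$,
\[
w_c(k,d)\sim\begin{cases}(2/d)^{1/3}&\text{if $k\ge4$ is even},\\(2/d)^{1/4}&\text{if $k\ge3$ is odd}.\end{cases}
\]
\end{corollary}

Thus, for every $k\ge3$, the method is inconsistent on some ferromagnets with arbitrarily small Dobrushin coefficient. The next result shows that failure at vanishing width requires both higher-order interactions and unequal weights. It extends the high-temperature guarantee of \cite{bento}.

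\begin{proposition}\label{prop:easy}
There is an absolute constant $c>0$ such that conclusions (a) and (b) of Theorem \ref{thm:succ} hold with $\alpha=1/2$, for tensors of any maximum degree $d$, in each of the following cases:

\smallskip
\noindent(i) $k=2$ and the width is at most $c$;

\smallskip
\noindent(ii) $k\ge2$ is arbitrary and $d\theta_{\max}\le c$.
\end{proposition}

\subsection{Sketch of Proof}
Suppose that the $d$ true covariates $x_B$ are nearly uncorrelated and have equal positive coefficients. The regression then prefers a false covariate $x_A$ once the correlations $\E[x_Ax_B]$ add up to more than $1$. At high temperature, such a correlation is governed by families of hyperedges whose sum modulo $2$ is the symmetric difference of $A$ and $B$. The families of $j$ hyperedges contribute at most $w^j$.

For $k=2$, these families are paths starting at $A$, and their total contribution is $O(w)$ however large $d$ is. For $k\ge3$, a family can have a detached part, which biases a product of spins inside $B$ and never touches $A$. Each of the $d$ sets $B$ can have its own detached part at no cost in width. The smallest such family has $\nu$ hyperedges, and we show that the extremal contribution is asymptotically $w^\nu/2$ for each $B$. This gives the equation $dw^\nu/2=1$. For large $k$, families of two hyperedges take over, and give the other term in $w_*$.

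To obtain the exact constant in the positive direction, we must also show that multiplication by $\bm Q_{SS}^{-1}$ does not amplify these correlations. In regime (I), we do this by constructing a nearly orthonormal system dual to the true covariates. In regimes (II) and (III), we bound the second term of the Neumann series directly.

\begin{remark}
The order of the sample size in Theorem \ref{thm:succ} cannot be improved by any method. A model with a single hyperedge of weight $\theta$ has Kullback--Leibler divergence $\theta\tanh\theta-\log\cosh\theta\le\theta^2/2$ from the uniform law. By Fano's inequality, a uniformly chosen hyperedge is identified with probability at most $(n\theta^2/2+\log2)/\log N$.
\end{remark}

\section{The Counterexamples}\label{sec:examples}

Let $\p^0$ and $\E^0$ refer to the model obtained by deleting all hyperedges through $r$. Summing over $x_r$ shows that, for every function $\phi$ of the other spins,
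\begin{equation}\label{eq:tilt}
\E[\phi]=\E^0[\phi\cosh h]\,/\,\E^0[\cosh h].
\end{equation}
We say that a tensor has an \emph{$(s,\mu_0,\mu)$-decoy} at $r$ if the following two conditions hold.
\begin{enumerate}
\item $S=\{B_1,\dots,B_s\}$, and all hyperedges through $r$ have the same weight $\theta_0>0$.
\item There is a set $A\in T_r\setminus S$ such that $x_Ax_{B_i}=\xi_0\xi_i$ for $1\le i\le s$. Here $\xi_0,\dots,\xi_s$ are $\pm1$-valued functions of the spins other than $x_r$. Under $\p^0$ they are independent, with $\E^0\xi_0=\mu_0>0$ and $\E^0\xi_i=\mu>0$ for $i\ge1$.
\end{enumerate}
Lemma \ref{lem:decoy} below shows that a decoy defeats the method when $s\mu_0\mu$ exceeds $1$ by a small margin and $s\mu^2$ and the width are small.

We now construct three ferromagnets with decoys. Fix an integer $t\ge2$, let $w\to0$, and put $u:=(1-1/t)w$. In each example we take $\theta_0:=w/(ts)$. A \emph{new} set is one that is disjoint from all nodes introduced before it, including $r$.

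\subsection{Biasing a Product of Spins}
Let $D$ be a set of even size, with $2\le|D|\le k-1$. Split it into halves $D'$ and $D''$, and take two new sets $Y'$ and $Y''$ of size $k-|D|/2$. The \emph{gadget on $D$} consists of the four hyperedges $D'\cup Y'$, $D'\cup Y''$, $D''\cup Y'$ and $D''\cup Y''$, each of weight $u/2$. Every node of the gadget lies in two of them. Summing over the spins in $Y'\cup Y''$ leaves a factor proportional to
\[
\cosh^2\Big(\frac u2(x_{D'}+x_{D''})\Big)\ \propto\ 1+\tau x_D,\qquad\tau:=\frac{\cosh^2u-1}{\cosh^2u+1}\sim\frac{u^2}2.
\]

\subsection{Example 1: Small Order}
Let $s:=d-1$. Put $\kappa:=2$ if $k$ is even and $\kappa:=1$ if $k$ is odd. Take new sets $U,V,V',D_1,\dots,D_s$ with
\[
|V|=\frac{k+\kappa}2,\qquad|V'|=\frac{k-\kappa}2,\qquad|U|=\frac{k-\kappa}2-1,\qquad|D_i|=\kappa.
\]
Let $A:=U\cup V$ and $B_i:=U\cup V'\cup D_i$, both of size $k-1$. Give the hyperedge $V\cup V'$ weight $u$, and put $\xi_0:=x_{V\cup V'}$ and $\xi_i:=x_{D_i}$. Then $\mu_0=\tanh u$.

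If $k$ is even, attach a gadget to each $D_i$, so that $\mu=\tau$. If $k$ is odd, take new $(k-1)$-sets $Z_{i1},\dots,Z_{it}$ for each $i$. Give each $D_i\cup Z_{ij}$ weight $u/t$, and attach a gadget to each $Z_{ij}$. Summing over these new spins leaves the factor $(1+\tau\tanh(u/t)\xi_i)^t$, so that
\[
\mu=\tanh\big(t\artanh(\tau\tanh(u/t))\big)\sim u^3/2.
\]
In both cases, $\xi_0,\dots,\xi_s$ depend on different connected components of the model $\p^0$. Hence they are independent, and as $d\to\infty$,
\begin{equation}\label{eq:ex1}
s\mu_0\mu\sim du^\nu/2.
\end{equation}

\subsection{Example 2: Intermediate Order}
Suppose that $s:=t(k-1)\le d$, and let $A$ be a new $(k-1)$-set. For each $a\in A$ and $1\le j\le t$, take a new node $b_{aj}$ and a new $(k-1)$-set $Y_{aj}$. Give $\{a\}\cup Y_{aj}$ weight $u/t$, and give $\{b_{aj}\}\cup Y_{aj}$ weight $u$. The members of $S$ are the $s$ sets $(A\setminus\{a\})\cup\{b_{aj}\}$. We put $\xi_0:=1$ and $\xi_{aj}:=x_ax_{b_{aj}}$.

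The hyperedges avoiding $r$ are linearly independent modulo $2$. Their monomials $x_e$ are therefore independent under $\p^0$, with means $\tanh\theta_e$. Each $\xi_{aj}$ is the product of its own two monomials. Thus $\mu_0=1$ and $\mu=\tanh(u/t)\tanh u$, and as $k\to\infty$,
\begin{equation}\label{eq:ex2}
s\mu_0\mu\sim ku^2.
\end{equation}

\subsection{Example 3: Large Order}
Let $s:=\min\{k,d\}-1$. Take a new $(k-1)$-set $A$, distinct nodes $a_1,\dots,a_s\in A$, and new nodes $b_1,\dots,b_s$. Put $B_i:=(A\setminus\{a_i\})\cup\{b_i\}$, and attach a gadget to each pair $\{a_i,b_i\}$. With $\xi_0:=1$ and $\xi_i:=x_{a_i}x_{b_i}$, we get a decoy with $\mu_0=1$ and $\mu=\tau$. As $\min\{k,d\}\to\infty$,
\begin{equation}\label{eq:ex3}
s\mu_0\mu\sim\min\{k,d\}\,u^2/2.
\end{equation}

All three examples have width at most $w$. Indeed, a node lying in a hyperedge through $r$ receives at most $w/t$ from such hyperedges, and at most $u$ from the rest. Every other node receives at most $u+u/t\le w$. The maximum degree is at most $\max\{s+1,t+1\}$ in Examples 1 and 3, and is $s$ in Example 2. Hence it is at most $d$ once $d\ge t+1$.

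\begin{remark}\label{rem:dmax}
The dependency condition of \cite{lmb} also bounds the largest eigenvalue of the full matrix $(\E[x_Ax_B])_{A,B\in T_r}$. For $k\ge3$, no bound independent of $p$ follows from small width, even at degree $2$. Take $M$ disjoint gadgets on pairs $D_i$, and let $r$ and a $(k-3)$-set $U$ be isolated. Then $M^{-1}\E(\sum_ix_{U\cup D_i})^2=1+(M-1)\tau^2$, which is unbounded in $M$. For this reason we prove Theorem \ref{thm:succ}(b) directly.
\end{remark}

\section{Proofs of the Main Results}\label{sec:proofs}

We write $\oplus$ for symmetric difference. A \emph{family} is a subset $\F\subseteq E$. Its \emph{boundary} is $\partial\F:=\bigoplus_{e\in\F}e$, and its \emph{weight} is $\prod_{e\in\F}|\theta_e|$. It is \emph{independent} if no nonempty subfamily has empty boundary. Let $m_j(C)$ be the total weight of the independent families of $j$ hyperedges with boundary $C$. Thus $m_0(\emptyset)=1$, and $m_j(\emptyset)=0$ for $j\ge1$. If $k$ is odd, then $|\partial\F|\equiv|\F|\pmod2$.

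A family $\F$ is \emph{anchored} at a $(k-1)$-set $A$ if the intersection graph of $\{A\}\cup\F$ is connected. Let $m_j^A(C)$ be the part of $m_j(C)$ that comes from families anchored at $A$.

\subsection{Some Technical Lemmas}
In all the lemmas, the tensor has maximum degree at most $d$ and width at most $w\le1/2$. The constants in $O(\cdot)$ are absolute.

The first lemma turns a decoy into a failure of the method. Its last step adapts the argument for the necessity of incoherence for the Lasso \cite{zhaoyu,wsharp}.

\begin{lem}\label{lem:decoy}
Suppose that a tensor on $p_0$ nodes has an $(s,\mu_0,\mu)$-decoy with
\begin{equation}\label{eq:decoy}
s\mu_0\mu>(1+s\mu^2)\cosh^2w.
\end{equation}
Then there exists $q<1$ such that, for $M$ disjoint copies of this tensor together with any number of isolated nodes, $\p(\mathcal R_n)\le q^M$ for all $n\ge1$.
\end{lem}

Lemma \ref{lem:decoy} is proved in Appendix \ref{app:decoy}. The next lemma is a hypergraph form of Fisher's self-avoiding walk bound \cite{fisher}, combined with Ginibre's comparison argument \cite{ginibre}. We include its proof in Appendix \ref{app:corr}.

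\begin{lem}\label{lem:corr}
For every $C\subseteq[p]$, we have $|\E x_C|\le\sum_{j\ge0}m_j(C)$, and $m_j(C)\le\theta_{\max}w^{j-1}\le w^j$ for $j\ge1$. In particular, $|\E x_C|\le2\theta_{\max}\le2w$ if $C\ne\emptyset$.
\end{lem}

The exponents and the leading constants come from the following estimates, which are proved in Appendix \ref{app:count}.

\begin{lem}\label{lem:count}
Let $k\ge3$. In what follows, $A$, $B$ and $B'$ denote $(k-1)$-subsets of $[p]$.

\smallskip
\noindent(a) If $|C|<2k$, then $m_2(C)\le w^2/2$.

\smallskip
\noindent(b) $\sum_Bm_1(A\oplus B)\le2w$ and $\sum_Bm_2(A\oplus B)\le(k-1)w^2$.

\smallskip
\noindent(c) If $B'\ne A$, then $\sum_Bm_2(A\oplus B)\,m_2(B\oplus B')\le2w^4$.

\smallskip
\noindent(d) $\sum_Bm_j^A(A\oplus B)=O(k^{\lfloor j/2\rfloor}w^j)$ for $1\le j\le4$.

\smallskip
\noindent(e) $m_\nu(A\oplus B)-m_\nu^A(A\oplus B)\le w^\nu/2$.
\end{lem}

We next pass to the Fisher matrix. Let $\bm K$ be the submatrix of $\bm Q-\bm I$ with rows in $T_r$ and columns in $S$.

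\begin{lem}\label{lem:fisher}
Let $k\ge3$. For $A\in T_r$ and $B\in S$,
\[
|K_{AB}|\le m_2(A\oplus B)+m_\nu(A\oplus B)+\varepsilon_{AB},
\]
where $\varepsilon_{AB}\ge0$ and $\sum_{B\in S}\varepsilon_{AB}=O(w+dw^{\nu+1})$.
\end{lem}

\begin{lem}\label{lem:eig}
If $k\ge3$ and $kw^2\le1$, then $\Lambda_{\min}(\bm Q_{SS})\ge1-O(w+kw^2+dw^{\nu+1})$.
\end{lem}

Lemmas \ref{lem:fisher} and \ref{lem:eig} are proved in Appendices \ref{app:fisher} and \ref{app:eig}. The point of Lemma \ref{lem:eig} is that its error has no term of order $dw^\nu$. Finally, Appendix \ref{app:witness} proves the following finite-sample statement. It uses the primal-dual witness method of \cite{wsharp,rwl}, with a fixed point step as in \cite{rwry}.

\begin{lem}\label{lem:witness}
For any $k\ge2$ and $\alpha\in(0,1]$, condition \eqref{eq:cond} implies conclusion (b) of Theorem \ref{thm:succ}.
\end{lem}

\subsection{Failure Above the Threshold}
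We prove Theorem \ref{thm:fail}. Put $w:=\gamma w_*$. Fix $t$ so large that $\gamma':=(1-1/t)\gamma$ still satisfies the hypothesis imposed on $\gamma$, and note that $u=\gamma'w_*$.

Whenever $w_*=(2/d)^{1/\nu}$, and in particular in regime (I), we use Example 1. By \eqref{eq:ex1}, $s\mu_0\mu\sim(\gamma')^\nu$. In regime (II) we use Example 2, and \eqref{eq:ex2} gives $s\mu_0\mu\sim(\gamma')^2$. In all remaining cases, $w_*=\min\{k,d/2\}^{-1/2}$, which forces $k\to\infty$. We then use Example 3, and \eqref{eq:ex3} gives
\[
s\mu_0\mu\sim\frac{\min\{k,d\}}{2\min\{k,d/2\}}\,(\gamma')^2.
\]
The fraction always lies in $[1/2,1]$, and it equals $1$ in regime (III).

In every case, $s\mu_0\mu$ is bounded and its limit inferior exceeds $1$. Also $\mu/\mu_0\to0$, so $s\mu^2\to0$. Since $w\to0$, condition \eqref{eq:decoy} holds for large $d$. Let $p_0$ be the number of nodes in the example. Lemma \ref{lem:decoy}, with $M=\lfloor p/p_0\rfloor$, completes the proof. \qed

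\subsection{Recovery Below the Threshold}
We prove Theorem \ref{thm:succ}. By Lemma \ref{lem:witness}, it suffices to prove (a). The last assertion then follows from (b), with $L=(6400/\alpha^4)^2$.

Put $w:=\gamma w_*$, and fix a node with $S\ne\emptyset$. All $o(1)$ terms below are uniform over the node, the tensor and $p$. Since $dw^\nu\le2$, the errors $\varepsilon_{AB}$ in Lemma \ref{lem:fisher} have row sums $O(w)=o(1)$. We will repeatedly use the Neumann series bound
\begin{equation}\label{eq:neumann}
\mn{\bm Q_{SS}^{-1}}\le\big(1-\mn{\bm K}\big)^{-1}\qquad\text{if }\mn{\bm K}<1.
\end{equation}

\medskip
\noindent\emph{Arbitrary $k$, with $\gamma<1/2$.} Lemmas \ref{lem:corr}, \ref{lem:count}(a),(b) and \ref{lem:fisher} give, for large $d$,
\[
\mn{\bm K}\le\min\{k,d/2\}w^2+dw^\nu+o(1)\le\gamma^2+2\gamma^3+o(1)\le\gamma.
\]
By \eqref{eq:neumann}, $\mn{\bm Q_{S^cS}\bm Q_{SS}^{-1}}\le\gamma/(1-\gamma)\le2\gamma$. Thus \eqref{eq:cond} holds with $\alpha=1-2\gamma$.

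\medskip
\noindent\emph{Regime (I), with $\gamma<1$.} Here $kw^2\to0$ and $w^\nu/2=\gamma^\nu/d$. By Lemmas \ref{lem:count}(b),(d),(e) and \ref{lem:fisher}, every row of $\bm K$ can be written as $\bm y+\bm y'$, where
\[
\|\bm y\|_\infty\le\gamma^\nu/d\qquad\text{and}\qquad\|\bm y'\|_1=o(1).
\]
In particular, $\mn{\bm K}\le\gamma^\nu+o(1)$, and so $\mn{\bm Q_{SS}^{-1}}$ stays bounded. By Lemma \ref{lem:eig},
\[
\big\|(\bm y+\bm y')\bm Q_{SS}^{-1}\big\|_1\le\frac{\sqrt d\,\|\bm y\|_2}{\Lambda_{\min}(\bm Q_{SS})}+\|\bm y'\|_1\mn{\bm Q_{SS}^{-1}}\le\gamma^\nu+o(1).
\]
Since $\gamma^\nu<\gamma$, condition \eqref{eq:cond} holds with $\alpha=1-\gamma$ for large $d$.

\medskip
\noindent\emph{Regimes (II) and (III), with $\gamma<1$.} Here $dw^\nu\to0$. Hence $|K_{AB}|\le m_2(A\oplus B)+\varepsilon'_{AB}$, where the errors $\varepsilon'_{AB}\ge0$ have row sums $o(1)$. Lemma \ref{lem:count}(a),(b) gives $\mn{\bm K}\le\gamma^2+o(1)$. For $A\notin S$, Lemma \ref{lem:count}(c) gives
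\[
\|\bm Q_{AS}\bm K_{SS}\|_1\le\sum_{B'\in S}\sum_{B\in S}m_2(A\oplus B)\,m_2(B\oplus B')+o(1)\le2dw^4+o(1)=o(1).
\]
Now $\bm Q_{AS}\bm Q_{SS}^{-1}=\bm Q_{AS}-\bm Q_{AS}\bm K_{SS}\bm Q_{SS}^{-1}$. By \eqref{eq:neumann}, this row has $\ell_1$ norm at most $\gamma^2+o(1)$. Again \eqref{eq:cond} holds with $\alpha=1-\gamma$ for large $d$. \qed

\subsection{Pairwise Models and Uniformly Small Couplings}
We prove Proposition \ref{prop:easy}. In both cases, the width $w$ is at most $c$. By \eqref{eq:neumann} and Lemma \ref{lem:witness}, it suffices to show that $\mn{\bm K}\le1/3$. From $|h|\le w$ and \eqref{eq:tilt}, we have
\begin{equation}\label{eq:sech}
|Q_{AA}-1|\le w^2,\qquad|Q_{AB}|\le\big|\E^0[x_{A\oplus B}\sech h]\big|.
\end{equation}
Write $\sech h=\sum_{j\ge0}\sigma_jh^{2j}$, where $\sigma_0=1$ and $\sum_j|\sigma_j|w^{2j}=\sec w$. When $h^{2j}$ is expanded in monomials, the absolute values of its coefficients add up to at most $w^{2j}$. For $j\ge1$, each of them is at most $\theta_{\max}w^{2j-1}$.

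In case (ii), these facts and Lemma \ref{lem:corr} give $|Q_{AB}|=O(\theta_{\max})$ for $A\ne B$. Hence $\mn{\bm K}=O(c)$.

In case (i), independent families are forests. Let $U$ be a set of odd size. A forest with boundary $U\oplus\{b\}$ splits into a possibly empty path from some $a\in U$ to $b$, and a forest with boundary $U\setminus\{a\}$. The paths starting at $a$ have total weight at most $1/(1-w)$. The forests with a given boundary have total weight at most $1$, by Lemma \ref{lem:corr}. Therefore
\[
\sum_b|\E^0x_{U\oplus\{b\}}|\le|U|/(1-w).
\]
The monomials of $x_ah^{2j}$ have odd degree at most $2j+1$. So the terms $j\ge1$ contribute $O(w^2)$ to $\sum_{b\ne a}|Q_{ab}|$, while the term $j=0$ contributes at most $w/(1-w)$. Again $\mn{\bm K}=O(c)$, and it remains to take $c$ small. \qed

\section{Discussion}\label{sec:disc}

We have shown that high temperature alone does not make node-wise $\ell_1$-regularized logistic regression consistent for tensors of order $k\ge3$. For fixed $k$ and large $d$, the boundary is $dw^3=2$ when $k$ is even and $dw^4=2$ when $k$ is odd. Below this boundary, the assumptions of \cite{lmb} on the Fisher matrix can be dropped and the sample size has the optimal order. Above it, there are models for which no sample size and no tuning gives reliable recovery.

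The negative result concerns the signed supports of the solutions of \eqref{eq:lasso}. It is not an information-theoretic obstruction, and it does not apply to procedures that threshold the coefficients. We have also not analyzed rules that combine the answers of the $k$ nodes of a hyperedge, and it would be interesting to know whether these have a larger critical width. In the crossover ranges $k\asymp d^{2/\nu}$, and $k\asymp d$ with $k<d$, our bounds differ by a factor of at most $2\sqrt2+o(1)$, and the exact constant is open. So is the best constant in Proposition \ref{prop:easy}(ii).

\appendix

\section{Proof of Lemma \ref{lem:decoy}}\label{app:decoy}

Consider first a single copy, and let $\bm G:=-\nabla\ell$. Let $\mathcal S_n$ be the event that there exist $\lambda\ge0$ and a vector $\bm\vartheta$, positive on $S$ and zero elsewhere, such that
\begin{equation}\label{eq:kkt}
\bm G_S(\bm\vartheta)=\lambda\bm1\qquad\text{and}\qquad G_A(\bm\vartheta)\le\lambda.
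\end{equation}
These are among the optimality conditions for a solution with the correct signs, and they involve only the spins of this copy. For $M$ disjoint copies, independence therefore gives $\p(\mathcal R_n)\le\p(\mathcal S_n)^M$. It remains to show that $\sup_n\p(\mathcal S_n)<1$.

Let $\bm x^*$ be the configuration with $x_r=-1$ and all other spins $+1$. If all samples equal $\bm x^*$, then $\bm G_S$ is negative and \eqref{eq:kkt} fails. Thus $\p(\mathcal S_n)<1$ for each $n$, and it suffices to prove that $\limsup_n\p(\mathcal S_n)\le1/2$.

\medskip
\noindent\emph{Step 1: a population inequality.} Put $\Sigma:=\xi_1+\dots+\xi_s$, so that $h=\theta_0x_A\xi_0\Sigma$. We claim that
\begin{equation}\label{eq:Phi}
\Phi(y):=\E\big[\sech^2(y\Sigma)\,(\xi_0\Sigma-\Sigma^2/s)\big]>0\qquad(0\le y\le\theta_0).
\end{equation}
By \eqref{eq:tilt}, $\Phi(y)$ has the sign of $\mu_0\E^0[\omega\Sigma]-\E^0[\omega\Sigma^2]/s$, where $\omega:=\cosh(\theta_0\Sigma)\sech^2(y\Sigma)$. This is an even function of $\Sigma$. Since $s\theta_0\le w$, its values lie in $[\sech w,\cosh w]$. As $\mu>0$, we have $\p^0(\Sigma=j)\ge\p^0(\Sigma=-j)$ for $j>0$. Pairing the values $j$ and $-j$ gives
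\[
\E^0[\omega\Sigma]\ge\sech(w)\,\E^0\Sigma=s\mu\sech w.
\]
On the other hand, $\E^0[\omega\Sigma^2]/s\le(1+s\mu^2)\cosh w$. Thus \eqref{eq:decoy} implies \eqref{eq:Phi}.

\medskip
\noindent\emph{Step 2: all solutions of \eqref{eq:kkt} approach the truth.} A solution satisfies $\langle\nabla\ell(\bm\vartheta),\bm\vartheta\rangle\le0$, so convexity gives $\ell(\bm\vartheta)\le\ell(\bm0)=\log2$. The loss at $\bm x^*$ is at least $2\|\bm\vartheta\|_1$, and the empirical frequency of $\bm x^*$ tends to a positive limit. Also $\lambda\le2$. Hence, almost surely, all solutions $(\bm\vartheta,\lambda)$ eventually lie in a fixed compact set.

Every limit point of solutions, as $n\to\infty$, satisfies \eqref{eq:kkt} with $\bm G$ replaced by its expectation $\bm g$. By the oddness of $\tanh$,
\[
g_{B_i}(\bm\vartheta)=\E[\xi_i\Delta],\qquad g_A(\bm\vartheta)=\E[\xi_0\Delta],\qquad\Delta:=\tanh(\theta_0\Sigma)-\tanh\Big(\sum_{j=1}^s\vartheta_{B_j}\xi_j\Big).
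\]
The population loss is strictly convex, because distinct monomials are linearly independent and $\p$ has full support. So $\bm g_S$ is injective. It also commutes with permutations of the coordinates, since $\xi_1,\dots,\xi_s$ are exchangeable under $\p$. Consequently, a limit point has $\bm\vartheta_S=y_0\bm1$ for some $y_0\ge0$, and
\[
\lambda=\int_{y_0}^{\theta_0}\E\big[\sech^2(y\Sigma)\Sigma^2/s\big]\,dy,\qquad g_A(\bm\vartheta)-\lambda=\int_{y_0}^{\theta_0}\Phi(y)\,dy.
\]
The first identity and $\lambda\ge0$ give $y_0\le\theta_0$. The second, with \eqref{eq:Phi} and $g_A\le\lambda$, then gives $y_0=\theta_0$. Thus, almost surely, the largest distance from $\bm\theta_r$ to a solution $\bm\vartheta$ tends to zero. (We take this distance to be zero if there is no solution.)

\medskip
\noindent\emph{Step 3: the sign of the noise.} Put $\bm W:=\bm G(\bm\theta_r)$ and $\bm b:=\bm Q_{AS}\bm Q_{SS}^{-1}$. By exchangeability, $\bm1$ is an eigenvector of $\bm Q_{SS}$. Hence \eqref{eq:Phi} gives
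\[
\bm b\bm1=\frac{\E[\sech^2(\theta_0\Sigma)\xi_0\Sigma]}{\E[\sech^2(\theta_0\Sigma)\Sigma^2/s]}>1.
\]
For a solution $\bm\vartheta$, write $\bm G(\bm\vartheta)=\bm W-\bar{\bm Q}(\bm\vartheta-\bm\theta_r)$, where $\bar{\bm Q}$ is the average of $\nabla^2\ell$ over the segment from $\bm\theta_r$ to $\bm\vartheta$. By Step 2, $\bar{\bm b}:=\bar{\bm Q}_{AS}\bar{\bm Q}_{SS}^{-1}$ is eventually well defined and tends to $\bm b$ almost surely, uniformly over solutions. Eliminating $\bm\vartheta$ from \eqref{eq:kkt} yields, for large $n$,
\[
W_A-\bar{\bm b}\bm W_S\le\lambda(1-\bar{\bm b}\bm1)\le0.
\]
Now $\sqrt n\,\bm W$ converges in law to a centered Gaussian vector with positive definite covariance $\bm Q$. So on $\mathcal S_n$ we have $\sqrt n(W_A-\bm b\bm W_S)\le o_{\p}(1)$, where the left side has a nondegenerate centered Gaussian limit. This proves that $\limsup_n\p(\mathcal S_n)\le1/2$. \qed

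\section{Proof of Lemma \ref{lem:corr}}\label{app:corr}

Let $\E^+$ refer to the ferromagnet with couplings $|\theta_e|$. Take independent configurations $\bm x$ from this ferromagnet and $\bm x'$ from $\p$, and substitute $x'_v=x_vy_v$. This shows that $\E^+x_C\pm\E x_C$ is a positive multiple of
\[
\sum_{\bm y}(1\pm y_C)\sum_{\bm x}x_C\exp\Big(\sum_e(|\theta_e|+\theta_ey_e)x_e\Big).
\]
The inner sum is nonnegative, as one sees by expanding the exponential. Therefore $|\E x_C|\le\E^+x_C$. Next, since $e^{|\theta_e|x_e}$ is proportional to $1+x_e\tanh|\theta_e|$,
\[
\E^+x_C=\frac{\sum_{\F:\,\partial\F=C}\prod_{e\in\F}\tanh|\theta_e|}{\sum_{\F:\,\partial\F=\emptyset}\prod_{e\in\F}\tanh|\theta_e|}.
\]
A family with boundary $C$ contains a minimal subfamily with that boundary. This subfamily is independent, and the remaining hyperedges have empty boundary. Hence the numerator is at most $\sum_jm_j(C)$ times the denominator.

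Finally, if $v\in C$, then every family with boundary $C$ has a hyperedge through $v$. Thus
\[
m_j(C)\le\sum_{f\ni v}|\theta_f|\,m_{j-1}(C\oplus f).
\]
Since $m_1(C)\le\theta_{\max}$, the bound on $m_j$ follows by induction. \qed

\section{Proof of Lemma \ref{lem:count}}\label{app:count}

For every set $U$, we have $\sum_g|\theta_g|\,|g\cap U|\le w|U|$. Also, $|U\oplus g|\le k$ holds if and only if $|g\cap U|\ge|U|/2$. Consequently,
\begin{equation}\label{eq:half}
\sum_{g:\,|U\oplus g|\le k}|\theta_g|\le2w\qquad(U\ne\emptyset).
\end{equation}

\medskip
\noindent(a) We may assume that $C\ne\emptyset$. If $f\oplus g=C$ and $|C|<2k$, then $f$ and $g$ share a node. So $|\theta_f|+|\theta_g|\le w$, and
\[
|\theta_f\theta_g|\le\tfrac14(|\theta_f|+|\theta_g|)^2\le\tfrac w4(|\theta_f|+|\theta_g|).
\]
Each hyperedge belongs to at most one such pair. Summing over the pairs and applying \eqref{eq:half} with $U=C$ gives the claim.

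\medskip
\noindent(b) The first bound follows from \eqref{eq:half} with $U=A$. For the second, suppose that $f\oplus g=A\oplus B\ne\emptyset$, and let $i:=|f\cap g|$. Then $|A\cap(f\oplus g)|=|A\setminus B|=k-i$, and $1\le i\le k-1$. So there are $i(k-i)\ge k-1$ ways to choose $a\in A\cap(f\oplus g)$ and $v\in f\cap g$. For each choice, we let $f$ denote the member of the pair that contains $a$. This gives
\[
(k-1)\sum_Bm_2(A\oplus B)\le\sum_{a\in A}\ \sum_{f\ni a}|\theta_f|\sum_{v\in f\setminus\{a\}}\ \sum_{g\ni v}|\theta_g|\le(k-1)^2w^2.
\]

\medskip
\noindent(c) Fix $v\in A\oplus B'$. For each $B$, either $v\in A\oplus B$ or $v\in B\oplus B'$. Since $A\oplus f\ne\emptyset$ for every hyperedge $f$, \eqref{eq:half} gives
\[
\sum_{B:\,v\in A\oplus B}m_2(A\oplus B)\le\sum_{f\ni v}|\theta_f|\sum_{g:\,|A\oplus f\oplus g|=k-1}|\theta_g|\le2w^2.
\]
By (a), the sets $B$ of the first kind contribute at most $w^4$ to the sum in (c). By symmetry, so do those of the second kind.

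\medskip
\noindent(d) Let $\F=\{f_1,\dots,f_j\}$ be anchored at $A$, with $A\oplus\partial\F=B$. In the intersection graph of the $j+1$ sets $A,f_1,\dots,f_j$, call a link \emph{heavy} if its two sets share at least $(k-1)/12$ nodes, and \emph{light} otherwise.

A set with no heavy link shares fewer than $(k-1)/3$ nodes with the others, because $j\le4$. It therefore has more than $2(k-1)/3$ nodes of its own, and all of these belong to $B$. As $|B|=k-1$, at most one of the $j+1$ sets has no heavy link. The graph of heavy links thus has at most $1+\lfloor j/2\rfloor$ components. Since the intersection graph is connected, it has a spanning tree with at most $\lfloor j/2\rfloor$ light links. Root this tree at $A$.

The hyperedges meeting a given set of size at most $k$ have total weight at most $kw$. Those joined to it by a heavy link have total weight at most $12kw/(k-1)\le24w$. Fix the tree and the types of its links, for which there are $O(1)$ choices, and sum over the hyperedges starting from the leaves. The result is $O(k^{\lfloor j/2\rfloor}w^j)$. As $\F$ determines $B$, this proves (d).

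\medskip
\noindent(e) We may assume that $C:=A\oplus B\ne\emptyset$. Fix $a\in A\setminus B$. Let $\F$ be an independent family of $\nu$ hyperedges with boundary $C$, which is not anchored at $A$. It has a nonempty subfamily $\F_0$ which shares no node with $A$ or with the rest of $\F$. Then $\partial\F_0\subseteq B$. A hyperedge is larger than $B$, so $|\F_0|\ge2$. Choose $f\in\F$ containing $a$, and note that $f\notin\F_0$.

If $\nu=3$, then $\F_0=\F\setminus\{f\}$, and so $C\oplus f\subseteq B$. Summing over $f\ni a$ and using (a) gives the bound $w\cdot w^2/2$.

If $\nu=4$, put $C':=C\oplus f$, which is nonempty by independence. Select a node $v\in C'$ by a rule depending only on $C'$ and $B$, taking $v\notin B$ if this is possible. Choose $g\in\F\setminus\{f\}$ containing $v$. We claim that $|C'\oplus g|<2k$. This is clear if $C'\subseteq B$. Otherwise, $v\notin B$. The nodes of $C'$ covered by $\F_0$ are exactly those of $\partial\F_0\subseteq B$, so $g\notin\F_0$. It follows that $\F_0=\F\setminus\{f,g\}$ and $C'\oplus g\subseteq B$, which proves the claim. Summing over $f\ni a$ and $g\ni v$, and applying (a) to the remaining pair, gives the bound $w\cdot w\cdot w^2/2$. \qed

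\section{Proof of Lemma \ref{lem:fisher}}\label{app:fisher}

The diagonal entries are covered by the first bound in \eqref{eq:sech}, so let $C:=A\oplus B\ne\emptyset$. The Taylor expansion of $\sech$ gives
\[
\sech h=\Big(1-\frac12\sum_{e\ni r}\theta_e^2\Big)-\sum_{\{e,e'\}}\theta_e\theta_{e'}x_{e\oplus e'}+\sum_{U}c_Ux_U.
\]
Here $\{e,e'\}$ runs over unordered pairs of distinct hyperedges through $r$, and $\sum_U|c_U|\le\sec w-1-w^2/2=O(w^4)$. Let $m_j^0$ be defined as $m_j$, but for the model $\p^0$. By \eqref{eq:sech} and Lemma \ref{lem:corr},
\[
|Q_{AB}|\le\sum_{j\ge1}m_j^0(C)+\sum_{\{e,e'\}}|\theta_e\theta_{e'}|\sum_{j\ge0}m_j^0(C\oplus e\oplus e')+|c_C|+O(w^5).
\]
The two sums on the right add up the weights of distinct families with boundary $C$. By Lemma \ref{lem:corr}, those with more than $\nu$ hyperedges contribute $O(w^{\nu+1})$.

A nonempty family with empty boundary has at least three hyperedges, and at least four if $k$ is odd. So it has at least $\nu$ hyperedges. Since $C\ne\emptyset$, every family of at most $\nu$ hyperedges with boundary $C$ is therefore independent. Hence
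\[
|Q_{AB}|\le\sum_{j=1}^\nu m_j(C)+|c_C|+O(w^{\nu+1}).
\]
If $\nu=4$, then $m_3(C)=0$, because $|C|$ is even. Distinct sets $B$ give distinct sets $C$. So the terms $|c_C|$ add up to $O(w^4)$, and the terms $m_1(C)$ add up to at most $2w$ by Lemma \ref{lem:count}(b). As $|S|\le d$, the lemma follows. \qed

\section{Proof of Lemma \ref{lem:eig}}\label{app:eig}

We apply the screening idea of \cite{vmlc} to a whole set of spins. For $B\in S$, define
\[
H_B:=\sum_{e:\,e\cap B\ne\emptyset}\theta_ex_e,\qquad\psi_B:=\frac{Z(H)}{Z(H-H_B)}\,x_Be^{-H_B}.
\]
We write $\E_G$ for expectation in the model with Hamiltonian $G$. Under $H-H_B$, every node of $B$ is isolated. Also, $B\setminus B'\ne\emptyset$ for distinct $B,B'\in S$. Therefore
\begin{equation}\label{eq:dual}
\E[\psi_Bx_{B'}]=\E_{H-H_B}[x_{B\oplus B'}]=\mathbf 1\{B=B'\}.
\end{equation}
The Gram matrix $\bm\Gamma$ of the functions $\psi_B$ has entries
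\[
\Gamma_{BB'}:=\E[\psi_B\psi_{B'}]=\frac{Z(H)}{Z(H-H_B)}\cdot\frac{Z(H-H_B-H_{B'})}{Z(H-H_{B'})}\cdot\E_{H-H_B-H_{B'}}[x_{B\oplus B'}].
\]
Consider the Hamiltonians $H-yH_B$ and $H-H_{B'}-yH_B$ for $0\le y\le1$. In both, the coefficient of $x_e$ is at most $|\theta_e|$ in absolute value. By Lemma \ref{lem:corr}, the derivatives of their log-partition functions with respect to $y$ are at most $kw\cdot2w$ in absolute value. Hence the product of the two ratios is at most $e^{4kw^2}$.

In $H-H_B-H_{B'}$, the hyperedges meeting exactly one of $B$ and $B'$ are absent. Take an independent family of this model with boundary $B\oplus B'$. Each of its connected components has a nonempty boundary contained in $B\cup B'$. So each component has a hyperedge meeting $B\cup B'$, and this hyperedge must meet $B$. Thus the family is anchored at $B$. By Lemmas \ref{lem:corr} and \ref{lem:count}(d), and since $kw^2\le1$,
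\begin{align*}
\sum_{B'\in S}|\Gamma_{BB'}|&\le e^{4kw^2}\Big(1+\sum_{j=1}^\nu\sum_{B'\in S}m_j^B(B\oplus B')+2dw^{\nu+1}\Big)\\
&=1+O(w+kw^2+dw^{\nu+1}).
\end{align*}
The same bound holds for $\Lambda_{\max}(\bm\Gamma)$. For a unit vector $\bm v\in\mathbb R^S$, \eqref{eq:dual} and the Cauchy--Schwarz inequality give
\[
1=\Big(\E\Big[\sum_Bv_B\psi_B\sum_Bv_Bx_B\Big]\Big)^2\le\Lambda_{\max}(\bm\Gamma)\,\E\Big(\sum_Bv_Bx_B\Big)^2.
\]
Finally, $\bm v^\top\bm Q_{SS}\bm v\ge\sech^2(w)\,\E(\sum_Bv_Bx_B)^2$, which completes the proof. \qed

\section{Proof of Lemma \ref{lem:witness}}\label{app:witness}

Put $\eta:=\alpha\lambda/8$, $\bm W:=-\nabla\ell(\bm\theta_r)$ and $\widehat{\bm Q}:=\nabla^2\ell(\bm\theta_r)$. Each entry of $\bm W$ or of $\widehat{\bm Q}-\bm Q$ is an average of i.i.d.\ centered variables bounded by $2$. Over all nodes, there are at most $2N^3$ such entries. By Hoeffding's inequality, they are all at most $\eta$ in absolute value, with probability at least $1-4N^3e^{-n\eta^2/8}$. This is the probability claimed, and we work on this event.

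Fix $r$, and put $s:=|S|$ and $\varrho:=2\lambda/\alpha$. Since $s\theta_{\min}\le w\le1$, the hypothesis on $\lambda$ gives
\[
s\lambda\le\alpha^3/128,\qquad s\varrho\le1,\qquad s\eta<\alpha,\qquad\varrho<\theta_{\min}.
\]
By \eqref{eq:cond}, $\mn{\bm Q_{SS}^{-1}}\le1/\alpha$ and $\mn{\widehat{\bm Q}_{SS}-\bm I}<1$. In particular, the eigenvalues of $\widehat{\bm Q}_{SS}$ lie in $(0,2)$.

Let $\bm\delta$ be supported on $S$, with $\|\bm\delta\|_\infty\le\varrho$, and define $\bm R(\bm\delta):=\nabla\ell(\bm\theta_r+\bm\delta)-\bm Q\bm\delta$. We have
\[
\frac1n\sum_{i=1}^n\Big(\sum_{B\in S}\delta_Bx_B^{(i)}\Big)^2\le\cosh^2(w)\,\bm\delta^\top\widehat{\bm Q}\bm\delta\le8s\varrho^2.
\]
Since $|\tanh''|\le1$, Taylor's theorem gives
\[
\|\bm R(\bm\delta)\|_\infty\le\eta+s\eta\varrho+8s\varrho^2\le\alpha\lambda/2.
\]
Let $\bm z$ be the vector of signs of $\bm\theta_r$ on $S$. The continuous map $\bm\delta_S\mapsto-\bm Q_{SS}^{-1}(\lambda\bm z+\bm R_S(\bm\delta))$ sends the cube $[-\varrho,\varrho]^S$ into itself. By Brouwer's theorem, it has a fixed point. (If $S=\emptyset$, take $\bm\delta=\bm0$.)

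The corresponding vector $\widehat{\bm\vartheta}:=\bm\theta_r+\bm\delta$ has the same signs as $\bm\theta_r$, because $\varrho<\theta_{\min}$. It satisfies $\nabla_S\ell(\widehat{\bm\vartheta})=-\lambda\bm z$. For $A\notin S$, condition \eqref{eq:cond} gives
\[
|\nabla_A\ell(\widehat{\bm\vartheta})|=\big|R_A-\bm Q_{AS}\bm Q_{SS}^{-1}(\lambda\bm z+\bm R_S)\big|\le\frac{\alpha\lambda}2+(1-\alpha)\Big(\lambda+\frac{\alpha\lambda}2\Big)<\lambda.
\]
By convexity, the objective in \eqref{eq:lasso} at any $\bm\vartheta$ exceeds its value at $\widehat{\bm\vartheta}$ by at least
\[
\sum_{A\in T_r}\big(\lambda|\vartheta_A|+\vartheta_A\nabla_A\ell(\widehat{\bm\vartheta})\big).
\]
This sum is nonnegative, and it is positive unless $\bm\vartheta$ is supported on $S$. Hence $\widehat{\bm\vartheta}$ is a solution, and every solution is supported on $S$. Since $\widehat{\bm Q}_{SS}$ is positive definite, the sample covariates indexed by $S$ are linearly independent. So $\ell$ is strictly convex on the vectors supported on $S$, and the solution is unique. \qed

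\begin{thebibliography}{99}

\bibitem{bento} J. Bento and A. Montanari. Which graphical models are difficult to learn? \emph{Advances in Neural Information Processing Systems} 22, 2009.

\bibitem{fisher} M. E. Fisher. Critical temperatures of anisotropic Ising lattices. II. General upper bounds. \emph{Phys. Rev.} 162 (1967), 480--485.

\bibitem{ginibre} J. Ginibre. General formulation of Griffiths' inequalities. \emph{Comm. Math. Phys.} 16 (1970), 310--328.

\bibitem{hkm} L. Hamilton, F. Koehler and A. Moitra. Information theoretic properties of Markov random fields, and their algorithmic applications. \emph{Advances in Neural Information Processing Systems} 30, 2017.

\bibitem{klivans} A. Klivans and R. Meka. Learning graphical models using multiplicative weights. \emph{IEEE Symposium on Foundations of Computer Science}, 2017.

\bibitem{lsrc} Y.-H. Li, J. Scarlett, P. Ravikumar and V. Cevher. Sparsistency of $\ell_1$-regularized $M$-estimators. arXiv:1410.7605, 2014.

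\bibitem{liumukh} T. Liu and S. Mukherjee. Interaction screening and pseudolikelihood approaches for tensor learning in Ising models. arXiv:2310.13232, 2023.

\bibitem{lmb} T. Liu, S. Mukherjee and R. Biswas. Tensor recovery in high-dimensional Ising models. arXiv:2304.00530, 2023.

\bibitem{rwl} P. Ravikumar, M. J. Wainwright and J. D. Lafferty. High-dimensional Ising model selection using $\ell_1$-regularized logistic regression. \emph{Ann. Statist.} 38 (2010), 1287--1319.

\bibitem{rwry} P. Ravikumar, M. J. Wainwright, G. Raskutti and B. Yu. High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence. \emph{Electron. J. Stat.} 5 (2011), 935--980.

\bibitem{santhanam} N. P. Santhanam and M. J. Wainwright. Information-theoretic limits of selecting binary graphical models in high dimensions. \emph{IEEE Trans. Inform. Theory} 58 (2012), 4117--4134.

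\bibitem{vml} M. Vuffray, S. Misra and A. Y. Lokhov. Efficient learning of discrete graphical models. \emph{Advances in Neural Information Processing Systems} 33, 2020.

\bibitem{vmlc} M. Vuffray, S. Misra, A. Y. Lokhov and M. Chertkov. Interaction screening: efficient and sample-optimal learning of Ising models. \emph{Advances in Neural Information Processing Systems} 29, 2016.

\bibitem{wsharp} M. J. Wainwright. Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). \emph{IEEE Trans. Inform. Theory} 55 (2009), 2183--2202.

\bibitem{zhaoyu} P. Zhao and B. Yu. On model selection consistency of Lasso. \emph{J. Mach. Learn. Res.} 7 (2006), 2541--2563.

\end{thebibliography}

\end{document}
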